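# Absorbing Discrete Diffusion Secretly Averages Out the Errors of Its Network

Claude

*Autonomous unpublished manuscript*

## Abstract

An absorbing discrete diffusion model on $d$ tokens is a mixture of $d!$ autoregressive models that share one network. Its training loss, like existing sampling guarantees, charges this mixture for the sum of the network's errors over all tokens. We prove that it pays far less when the errors decorrelate across masks. Decoding in a fixed order costs a bias plus a variance, and the variance typically grows linearly in $d$. For every data distribution and errors of short-range dependence, the unmodified diffusion sampler pays at most the bias plus a polylogarithmic term. This persists until the error reaches $(1-o(1))\log d$ nats *per token*, which is optimal. For smooth errors of size $v$ and correlation length $r$, independent across output positions, the variance term falls from order $vd$ to $O(vr^2/d)$. The true likelihood of one such network then essentially attains the likelihood bound of an infinite ensemble. Finally, the data can still be sampled when an adversary rewrites any random fraction below $1/2$ of the network's outputs. The threshold $1/2$ is sharp, and for left-to-right models it is $0$.

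## 1 Introduction

Autoregressive models accumulate errors. By the chain rule, a small error in each conditional produces a sequence-level divergence proportional to the length. No decoder can repair this in general, because any table of left-to-right conditionals is the exact model of some distribution.

Absorbing discrete diffusion (Lou et al., 2024; Sahoo et al., 2024; Shi et al., 2024) has a different structure. Ou et al. (2024) showed that its network estimates time-independent conditionals of clean data, and that its loss is the autoregressive loss averaged over orders. They left two questions open. The loss bounds the negative log-likelihood, but the size of the gap is unknown. Also, different orders define different distributions, and they suggested, following Uria et al. (2014), that the resulting ensemble might be more robust than a single order.

To our knowledge, subsequent guarantees give the ensemble no such advantage. They bound the error of the mixture by the average error of its components (Li & Cai, 2025; Chen et al., 2025). We show that this step can lose almost everything. Two random orders pass through distant masks except near their first and last steps. Hence each sequence is generated along many nearly disjoint paths, whose errors cancel even though the network is frozen.

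Our contributions are as follows.

- **Cancellation up to the information-theoretic limit.** The standard sampler removes the variance of the network, for arbitrary data and arbitrary bias, up to about $\log d$ nats per token (Theorem 1).
- **The size of the likelihood gap.** For smooth errors, only a fraction $O(r^2/d^2)$ of the variance reaches the true likelihood, up to a logarithmic term. The training loss pays for all of it (Theorem 2).
- **A threshold theorem for gross errors.** The redundancy among conditionals lets a decoder remove adversarially chosen errors at random locations, at every rate below $1/2$ (Theorem 3).

## 2 Background

### 2.1 Absorbing diffusion and any-order autoregressive models

Let $p_0$ be a distribution on $\{1,\dots,N\}^d$, where $N,d\ge2$. Logarithms are natural. A *pattern* is a set $S\subsetneq[d]$ of unmasked positions. Given the tokens $x^S$, a network $c$ outputs a distribution for each position $i\notin S$. We write $c_{S,i}(x)$ for the probability that it assigns to $x^i$.

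For an order $\pi$, let $S_i^\pi$ be the set of positions preceding $i$. With $\pi$ uniform, define

$$
q_\pi(x)=\prod_{i=1}^d c_{S_i^\pi,i}(x),\qquad q=\mathbb E_\pi q_\pi,\qquad \mathcal L_{AO}(c;x)=\mathbb E_\pi[-\log q_\pi(x)].
$$

The continuous-time reverse process unmasks all masked positions at the same rate. Its output law is therefore $q$, and it can be simulated with $d$ function evaluations (NFEs). Its training loss equals $\mathcal L_{AO}$, which is at least $-\log q(x)$ (Hoogeboom et al., 2022; Ou et al., 2024; Zheng et al., 2024).

### 2.2 Bias and variance

We treat $c$ as random, for instance through its initialization or training set. It is drawn **once** and then frozen. Each divergence is computed for the frozen network and only afterwards averaged over $c$.

Put $\bar q_\pi=\mathbb E_c\,q_\pi$. The error of a fixed order, averaged over the choice of that order, has the standard decomposition

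$$
\mathbb E\,\mathrm{KL}(q_\pi\|p_0)=\underbrace{\mathbb E\,\mathrm{KL}(\bar q_\pi\|p_0)}_{\text{bias }B}+\underbrace{\mathbb E\,\mathrm{KL}(q_\pi\|\bar q_\pi)}_{\text{variance }V}.
$$

If the outputs along an order are independent, $\bar q_\pi$ is the autoregressive model of the mean network $\bar c=\mathbb E c$. In that case $V$ is a sum of $d$ per-token terms.

Mixing lowers the divergence by the mutual information between the order and the sample. Consequently,

$$
B+V-\log d!\ \le\ \mathbb E\,\mathrm{KL}(q\|p_0)\ \le\ B+V. \tag{2.1}
$$

## 3 Error cancellation in absorbing discrete diffusion

Section 3.1 treats large errors with short-range dependence. Section 3.2 treats smooth errors and the likelihood gap. Section 3.3 treats adversarial values.

### 3.1 The sampler removes up to $\log d$ nats of variance per token

Call $c$ *$r$-dependent*, for an integer $r\ge0$, if its restrictions to two families of patterns are independent whenever $|S\triangle S'|>r$ for all $S$ in the first family and $S'$ in the second. Outputs at the same or nearby patterns may depend on each other arbitrarily.

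To measure the size of the errors, fix any nonrandom reference network $c^\circ$, such as $\bar c$ or the true conditionals. Let $h_t$ be the expected divergence $\mathrm{KL}(c\|c^\circ)$ of the prediction used at step $t$ of the sampler, conditional on the positions, predictions and tokens of the earlier steps.

**Theorem 1** (Cancellation of variance, proof in Appendix A). *Let $c$ be $r$-dependent, and put $m=\lceil(2r+2)\log(d+1)+\log^3(2Nd)\rceil$. For every $p_0$,*

$$
\mathbb E\,\mathrm{KL}(q\|p_0)\ \le\ B+\sum_{t=1}^d\mathbb E\Big(h_t-\log\frac{d}{500m}\Big)_{+}+4m\log d .
$$

The theorem assumes nothing about the data or the mean network. If $N\le d/(500m)$, taking $c^\circ$ uniform makes the middle term vanish. The variance, which can be as large as $d\log N$, is then replaced by $4m\log d$ *however large the errors are*.

The level $\log d$ is optimal. Take $r=0$ and $N\le\mathrm{poly}(d)$, let $c^\circ=\bar c$ be the true conditionals, and suppose $h_t\equiv h$. A fixed order costs $hd$ on average, whereas (2.1) and Theorem 1 give

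$$
d\,(h-\log d)\ \le\ \mathbb E\,\mathrm{KL}(q\|p_0)\ \le\ d\,\big(h-\log d+O(\log\log d)\big)_++O(\log^4d).
$$

To first order, the whole entropy $\log d!$ of the order is available for cancelling errors.

The proof has three steps. We first show that a second order rarely comes close to the order that generated the sample. We then replace the network by a fixed reference wherever the two orders are close. What remains is independent of the sample, so Gibbs' inequality applies.

### 3.2 Smooth errors and the gap in the training loss

A smooth network makes nearly the same error on neighboring patterns. We now allow this, and assume instead that the $d$ output *heads* $c_{\cdot,i}$ are independent.

Write $w_{S,i}(x)=c_{S,i}(x)/\bar c_{S,i}(x)$, with $0/0=1$. The errors have *size $v$ and correlation length $r\ge1$* if, for all $x,i,S,S'$,

$$
\mathrm{Cov}\big(w_{S,i}(x),w_{S',i}(x)\big)\le v\,e^{-|S\triangle S'|/r}. \tag{3.1}
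$$

**Theorem 2** (One network acts as an ensemble, proof in Appendix B). *There is an absolute constant $C$ with the following property. Suppose the heads are independent and satisfy (3.1) with $vr\le d/C$. Put $\Delta=Cvr^2/d$.*

*(a) For every $p_0$, we have $\mathbb E\,\mathrm{KL}(q\|p_0)\le B+\Delta$.*

*(b) If $c\ge\gamma\bar c$ for some $\gamma\in(0,1/2]$, then for every sequence $x$,*

$$
\mathbb E[-\log q(x)]\ \le\ \mathcal L_{AO}(\bar c;x)+1+\frac{\Delta+2\log(1+\mathcal L_{AO}(\bar c;x))}{\gamma}.
$$

*(c) If $\bar c$ gives the conditionals of $p_0$, then $\mathbb E\,\chi^2(q\|p_0)\le e^\Delta-1$. Under the hypothesis of (b), also $\mathbb E\,\mathrm{KL}(p_0\|q)\le\Delta/\gamma$.*

Part (b) compares the true likelihood of one network with the loss of the average of infinitely many. The network's own loss is larger:

$$
\mathbb E\,\mathcal L_{AO}(c;x)=\mathcal L_{AO}(\bar c;x)+\sum_{i}\mathbb E[-\log w_{S_i^\pi,i}(x)].
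$$

If $\gamma\le w\le1/\gamma$ and $\mathrm{Var}(w)\ge v_0$, Taylor's theorem bounds the last sum below by $\gamma^2v_0d/2$. For fixed $v,v_0,\gamma$, a loss of order $d$, and $r=o(d)$, the gap between the loss and the negative log-likelihood is therefore linear in $d$. It contains all but a vanishing fraction of that sum.

Under (c), the divergence of the *entire sequence* tends to zero when $vr^2=o(d)$.

### 3.3 Correcting gross errors

Averaging leaves the bias. When the bias comes from scattered gross errors, additional evaluations can remove it too.

Declare each triple $(S,x^S,i)$ *faulty* independently with probability $\varepsilon$. An adversary who knows $p_0$ and the faulty set then chooses the network. Faulty outputs are arbitrary. Every other output must have log-probabilities within $\zeta\ge0$ of the truth. Repeating a query returns the same answer.

**Theorem 3** (Threshold theorem, proof in Appendix C). *For each $\varepsilon<1/2$ there is a constant $C_\varepsilon$ as follows. If $0<\delta<1/2$ and $d\ge C_\varepsilon\log(Nd/\delta)$, there is a sampler using at most $C_\varepsilon Nd\log(Nd/\delta)$ NFEs whose output law $\hat q$ satisfies*

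$$
\mathbb E_{\rm faults}\ \sup_{\rm adversary}\ \mathrm{TV}(\hat q,p_0)\le\delta+C_\varepsilon\zeta\sqrt d
$$

*for every $p_0$ with full support.*

*Even with $\zeta=0$ and unlimited NFEs, every sampler has worst-case error at least $1/2-o(1)$ in each of two cases: $\varepsilon\ge1/2$, or $\varepsilon>0$ is fixed and only left-to-right conditionals are available.*

The term $\zeta\sqrt d$ is the usual guarantee for a network with no faults.

## 4 Examples and tightness

**Noisy local predictions.** Let $p_0$ be uniform on $\{\pm1\}^d$, with $v\le1/4$ and $1\le r\le d/C$. Head $i$ reads a random set $W_i$ containing each position independently with probability $1-e^{-1/r}$. It stores an independent fair sign $\epsilon_i(U)$ for each $U\subseteq W_i$, and outputs

$$
c_{S,i}(x)=\tfrac12\big(1+\sqrt v\,\epsilon_i(S\cap W_i)\,x^i\big).
$$

Then (3.1) holds with equality. Every prediction has the same divergence from the truth, so the chain rule gives the first two rows below. The third is Theorem 2(c).

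| Quantity | Excess over the entropy of $p_0$ |
|---|---|
| Training loss | $-\frac d2\log(1-v)\ge vd/2$ |
| Cross-entropy of any deterministic one-token-at-a-time order, even an adaptive one | $-\frac d2\log(1-v)$ |
| Expected cross-entropy of the diffusion model | $O(vr^2/d)$ |

Thus, when each head reads about $k=d/r$ positions, a fraction $O(1/k^2)$ of the error survives.

The rate is tight for $\chi^2$ when $vr^2\le d$. Position $i$ is among the first $\lfloor r\rfloor$ in two independent orders with probability $(\lfloor r\rfloor/d)^2$, and its two patterns then differ in at most $2r$ places. Equality in (B.2) gives $\mathbb E\chi^2(q\|p_0)\ge e^{-2}v\lfloor r\rfloor^2/d$.

**A deterministic network.** Replace each true conditional by a point mass drawn independently from it. Every fixed order now produces just one sequence. Here $r=0$, $B=0$, and $h_t$ is the average conditional entropy of the masked tokens. If these averages are at most $\log(d/500m)$, Theorem 1 gives $\mathbb E\,\mathrm{KL}(q\|p_0)=O(\log^4(Nd))$. The order alone supplies the randomness of the data.

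**No procedure beats the rate $v/d$.** Fix $v\le1$ and put $\eta=\sqrt{v/d}/8$. Let $p_\pm$ be supported on the two constant sequences, with mass $(1\pm\eta)/2$ on the all-plus one. Let the network be exact except on the fully masked input, with the same outputs on impossible inputs in both cases. On the fully masked input, head $i$ gives $+1$ probability $(1+\epsilon_i\sqrt v/2)/2$, where the signs are independent with mean $\pm1/(4\sqrt d)$.

This network is unbiased and satisfies (3.1) with $r=1$. Its two possible laws have KL divergence at most $4/15$, while $\mathrm{TV}(p_+,p_-)=\eta$. Two-point testing and Pinsker's inequality show that any procedure has expected KL error $\Omega(v/d)$ on one of the two targets. For bounded $r$, the plain sampler is therefore minimax optimal up to a constant, even among procedures that read the whole network.

## 5 Related work

**Ensembles over orders and the likelihood gap.** Uria et al. (2014) observed that averaging over orders improves test likelihood. Turok et al. (2026) and Ivanov et al. (2026) study likelihood evaluation beyond the training bound. Yao (2026) and Deng & Thrun (2026) document substantial disagreement among orders in trained language models. Casado Noguerales et al. (2026) identify the excess loss with a divergence between path measures. Theorem 2 gives conditions under which the divergence between the endpoints is much smaller.

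**Sampling with an imperfect network.** Li & Cai (2025) and Chen et al. (2025) separate parallel-decoding error from a learning error summed over tokens. Zhang et al. (2026) study how the choice of order affects error accumulation. Our bounds reduce the learning term itself, under assumptions on its dependence across masks.

**Techniques.** Two-path overlap calculations are classical for directed polymers (Bolthausen, 1989). Fill & Pemantle (1993) used them to locate the oriented percolation threshold $e/d$ on the hypercube, the closest precursor of our level $\log d$. Conditioning on the generating path is related to size-biasing (Birkner, 2004) and soft covering (Wyner, 1975; Han & Verdú, 1993). Our setting requires arbitrary data, biased weights, and dependence between paths that merely come close. Theorem 2(b) uses reverse hypercontractivity (Mossel et al., 2013). Theorem 3 draws on self-correction (Blum et al., 1993), $\ell_1$ decoding (Candès & Tao, 2005) and synchronization on graphs (Abbe et al., 2018).

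## 6 Conclusion

The ensemble over orders is provably more robust than a fixed order. It cancels errors that decorrelate across masks, up to the limit set by the entropy of the order, and its training loss does not register this gain. The same redundancy permits correction of gross errors up to rate $1/2$.

**Limitations.** The dependence conditions are modeling assumptions, and we have not tested them on trained transformers. Some such condition is necessary: a network that exactly models a wrong distribution gains nothing from mixing. Theorems 1 and 2 concern the continuous-time sampler and omit parallel-decoding error. Our constants are too large to give numerical guarantees at current sequence lengths.

## Appendix A. Proof of Theorem 1

Draw $c$ and $\pi$ independently, and then draw $X\sim q_\pi$. We may assume $B<\infty$. Both $B$ and $\mathbb E\,\mathrm{KL}(q\|p_0)$ contain the term $-\mathbb E\log p_0(X)$, so

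$$
\mathbb E\,\mathrm{KL}(q\|p_0)-B=H(X\mid\pi)-H(X\mid c). \tag{A.1}
$$

We use Gibbs' inequality in the following form: if $G\ge0$ and $\sum_xG(x)=M$, then

$$
\sum_x\bar q_\pi(x)\log G(x)\le\log M-H(\bar q_\pi). \tag{A.2}
$$

Let $q^\circ_\pi$ be the autoregressive model of $c^\circ$. By the chain rule, $\sum_t\mathbb Eh_t=\mathbb E\,\mathrm{KL}(q_\pi\|q_\pi^\circ)\ge V$. If $d\le500m$, the theorem therefore follows from (2.1). Assume $d>500m$, and put $\Lambda=\log(d/3m)-2>3$.

### A.1 Two orders are rarely close

Split the $d$ steps into consecutive blocks of length $m$, the last possibly shorter. Given orders $\pi,\pi'$, call a block *near* if some pattern that $\pi'$ reads in that block is within distance $r$ of some pattern of $\pi$. Let $K$ be the number of near blocks.

**Lemma 1.** *The quantity $M=\mathbb E_{\pi'}e^{m\Lambda K}$ does not depend on $\pi$, and $M\le d^{3m}$.*

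*Proof.* The first claim follows by relabeling positions. Let $P_a,P'_a$ be the sets of the first $a$ positions of the two orders. If $|P'_a\triangle P_b|\le r$, then $|a-b|\le r$, so $|P'_a\triangle P_a|\le2r$.

Thus $K\ge k$ provides levels $a_1<\dots<a_k$ in distinct blocks with $|P'_{a_l}\triangle P_{a_l}|\le2r$. There are at most $(d+1)^{(2r+1)k}$ choices of these levels and of the sets $P'_{a_l}$.

Fix one choice. The levels cut $[0,d)$ into gaps of lengths $g_0,\dots,g_k$. By the standard lower bound on multinomial coefficients, the probability that $\pi'$ passes through the chosen sets is at most

$$
\frac{\prod_lg_l!}{d!}\le(d+1)^k\exp\Big(-\sum_l\phi(g_l)\Big),\qquad\phi(g)=g\log(d/g).
$$

For $g\le d/2$ we have $\phi(g)\ge\min(g,2m)\log(d/3m)$. This is immediate for $g\le2m$. It extends to $[2m,d/2]$ by concavity, since $\phi(d/2)\ge2d/(3e)\ge2m\log(d/3m)$.

The $k$ chosen blocks have total length at least $(k-1)m$, and each gap meets at most two of them. Hence $\sum_l\min(g_l,2m)\ge(k-1)m$. At most one gap exceeds $d/2$, and discarding it gives

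$$
\sum_l\phi(g_l)\ge(k-3)m\log(d/3m).
$$

Since $(d+1)^{2r+2}\le e^m$, we obtain $\Pr(K\ge k)\le e^{mk}(3m/d)^{m(k-3)}$. Therefore

$$
M\le\sum_{k\ge0}e^{m\Lambda k}\Pr(K\ge k)\le(d/3m)^{3m}\sum_{k\ge0}e^{-mk}\le d^{3m}.\qquad\square
$$

### A.2 Decoupling the network from the sample

Let $\tilde c$ be the average of $c^\circ$ and the uniform prediction. For an order $\pi'$, a sequence $x$ and a block $\beta$, let $\xi_\beta(\pi',x)$ be the sum of $\log(c/\tilde c)$ over the steps in $\beta$. Define

$$
s(\pi',x)=\Big\lceil\sum_\beta\big(\xi_\beta(\pi',x)-m\Lambda\big)_+\Big\rceil,\qquad Y=s(\pi,X).
$$

Since $c/\tilde c\le2N$, the variable $Y$ takes at most $d\log(2N)+2\le2Nd$ values.

Let $g_{\pi,\pi'}$ be the autoregressive distribution in the order $\pi'$ that uses $\tilde c$ in near blocks and $c$ elsewhere. By construction,

$$
q_{\pi'}(x)\le e^{s(\pi',x)+m\Lambda K}g_{\pi,\pi'}(x).
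$$

Put $G_\pi=\mathbb E_{\pi'}[e^{m\Lambda K}g_{\pi,\pi'}]$, a function of total mass $M$. For every $x$, $y$ and $\pi$,

$$
\Pr(X=x,Y=y\mid c)=\mathbb E_{\pi'}\big[q_{\pi'}(x)\mathbf 1\{s(\pi',x)=y\}\big]\le e^yG_\pi(x).
$$

Evaluating at the sampled triple $(X,Y,\pi)$ gives

$$
-H(X,Y\mid c)\le\mathbb EY+\mathbb E\log G_\pi(X).
$$

Given $\pi$, the sample $X$ uses the network only at the patterns of $\pi$. The function $G_\pi$ uses it only at patterns farther than $r$ from all of those. By $r$-dependence, $X$ and $G_\pi$ are conditionally independent given $\pi$. So (A.2) yields $\mathbb E\log G_\pi(X)\le\log M-H(X\mid\pi)$.

Also $H(X\mid c)\ge H(X,Y\mid c)-\log(2Nd)$. With Lemma 1, we conclude that

$$
H(X\mid\pi)-H(X\mid c)\le\mathbb EY+3m\log d+\log(2Nd). \tag{A.3}
$$

### A.3 Bounding the excess

Let $\eta_t\in[0,\log2N]$ be the positive part of $\log(c/\tilde c)$ at the token sampled in step $t$. The negative part has conditional mean at most $1$, and $\mathrm{KL}(c\|\tilde c)\le\mathrm{KL}(c\|c^\circ)+\log2$. Hence the mean of $\eta_t$ given the earlier steps is at most $h_t+2$.

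Let $Z_\beta$ be the sum over $t\in\beta$ of $\eta_t$ minus this conditional mean. Since $\Lambda\ge1$ and $|\beta|\le m$,

$$
(\xi_\beta(\pi,X)-m\Lambda)_+\le\sum_{t\in\beta}(h_t+3-\Lambda)_++(Z_\beta-m)_+.
$$

By Azuma–Hoeffding, $\Pr(Z_\beta>m)\le\exp(-2m/\log^2(2N))\le(2Nd)^{-2}$. Since $Z_\beta\le|\beta|\log2N$, it follows that $\sum_\beta\mathbb E(Z_\beta-m)_+\le1$. Thus

$$
\mathbb EY\le2+\sum_t\mathbb E(h_t+3-\Lambda)_+.
$$

Finally, $\Lambda-3\ge\log(d/500m)$ and $2+\log(2Nd)\le m\log d$. Substituting into (A.3) and (A.1) proves the theorem. $\square$

## Appendix B. Proof of Theorem 2

For two orders let $D_i=|S_i^\pi\triangle S_i^{\pi'}|$, and define

$$
M(v)=\mathbb E_{\pi'}\prod_{i=1}^d\big(1+ve^{-D_i/r}\big).
$$

This does not depend on $\pi$. We first bound it, then state an inequality for lower tails, and finally combine the two.

### B.1 The overlap of two orders

**Lemma 2.** *If $r\ge1$ and $vr\le d/900$, then $\log M(v)\le2800\,vr^2/d$.*

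*Proof.* Take $\pi$ to be the identity, and let $\sigma(i)$ be the rank of $i$ in $\pi'$. Then $D_i$ is the number of inversions of $\sigma$ that involve $i$. Expanding the product,

$$
M(v)=\frac1{d!}\sum_{\sigma}\sum_{T\subseteq[d]}v^{|T|}\prod_{i\in T}e^{-D_i/r}.
$$

Suppose $|T|=j$ and put $n=d-j$. We encode $(\sigma,T)$ injectively by three pieces of data:

- the permutation $\tau$ of $[n]$ induced on the positions outside $T$;
- the nondecreasing list $(a_i)_{i\in T}$, where $a_i\in\{0,\dots,n\}$ counts the positions outside $T$ that precede $i$;
- the displacements $(\sigma(i)-i)_{i\in T}$.

Put $f_\tau(a)=|\tau([a])\setminus[a]|$. For $i\in T$, let $b$ count the positions outside $T$ whose rank is below $\sigma(i)$. Then $D_i\ge|\tau([a_i])\triangle[b]|\ge|a_i-b|$. The triangle inequality gives $2f_\tau(a_i)=|\tau([a_i])\triangle[a_i]|\le2D_i$. Also $D_i\ge|\sigma(i)-i|$. Hence

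$$
e^{-D_i/r}\le e^{-|\sigma(i)-i|/2r}\,y_{a_i},\qquad y_a=e^{-f_\tau(a)/2r}.
$$

Sum over displacements using $\sum_{z\in\mathbb Z}e^{-|z|/2r}\le5r$, and use $n!/d!\le(e/d)^j$. With $\theta=14vr/d\le1/64$, this gives

$$
M(v)\le\sum_{j=0}^d\theta^j\,\mathbb E_{\tau}\,[z^j]\prod_{a=0}^{d-j}(1-zy_a)^{-1}, \tag{B.1}
$$

where $\tau$ is a uniform permutation of $[d-j]$ and $[z^j]$ extracts a coefficient.

Let $A=\sum_ay_a$. Since $\sum_ay_a^k\le A$ for all $k\ge1$, expanding the logarithm shows that the product in (B.1) is coefficientwise at most $(1-z)^{-A}$. Each coefficient of this series is nondecreasing in $A$.

It remains to dominate $A$ uniformly in $n$. Put $a'=\min(a,n-a)$. The variable $f_\tau(a)$ is hypergeometric, with $a'$ draws and success fraction at least $1/2$. Hoeffding's inequality gives $\Pr(f_\tau(a)<a'/4)\le e^{-a'/8}$.

Let $L$ be the least nonnegative integer such that $f_\tau(a)\ge a'/4$ whenever $a'\ge L$. Then $\Pr(L>l)\le18e^{-l/8}$ for integers $l\ge0$, and

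$$
A\le2L+2\sum_{a\ge0}e^{-a/8r}\le2L+18r.
$$

If $E$ is a standard exponential variable, $L$ is stochastically dominated by $25+8E$. So $A$ is stochastically dominated by $68r+16E$. Substituting into (B.1),

$$
M(v)\le\mathbb E(1-\theta)^{-(68r+16E)}\le\frac{e^{136\theta r}}{1-32\theta}\le e^{200\theta r}.\qquad\square
$$

### B.2 From second moments to log-likelihood

**Lemma 3.** *Let $f\ge0$ be a function of independent variables, with $\mathbb Ef=1$. For $0<\gamma<1$, let $\mathcal T$ apply $(1-\gamma)\mathrm{Id}+\gamma\mathbb E$ in each variable. Then*

$$
-\mathbb E\log\mathcal Tf\le\frac{1-\gamma}{\gamma}\log\mathbb Ef^2.
$$

*Proof.* Reverse hypercontractivity (Mossel et al., 2013) gives $\mathbb E\log\mathcal Tf\ge\gamma^{-1}\log\mathbb Ef^\gamma$. For completeness, the weighted AM–GM inequality shows that the derivative of

$$
\log(\gamma+(1-\gamma)y)+\gamma(y-1)-(y^\gamma-1)/\gamma
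$$

has the sign of $y-1$, so this function is nonnegative. Taking expectations at $y=f$ and using $z-1\ge\log z$ proves the one-variable case. That inequality is scale invariant. It extends to products by induction, because $f\mapsto(\mathbb Ef^\gamma)^{1/\gamma}$ is concave.

Finally, Jensen's inequality under the measure with density $f$ gives $\mathbb Ef^\gamma\ge(\mathbb Ef^2)^{\gamma-1}$. $\square$

### B.3 Completing the proof

Take $C=11200$, so that $\log M(v)\le\log M(4v)\le\Delta$. Every order uses each head exactly once. Independence of the heads gives $\bar q_\pi(x)=\prod_i\bar c_{S_i^\pi,i}(x)$, and

$$
\mathbb E_c[q_\pi(x)q_{\pi'}(x)]\le\bar q_\pi(x)\bar q_{\pi'}(x)\prod_i\big(1+ve^{-D_i/r}\big). \tag{B.2}
$$

**Part (a).** Draw $c,\pi,X$ as in Appendix A. By Bayes' rule and (B.2),

$$
\mathbb E[q(x)\mid\pi,X=x]\le G_\pi(x):=\mathbb E_{\pi'}\Big[\bar q_{\pi'}(x)\prod_i\big(1+ve^{-D_i/r}\big)\Big].
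$$

The function $G_\pi$ has total mass $M(v)$. Jensen's inequality and (A.2) give

$$
-H(X\mid c)=\mathbb E\log q(X)\le\mathbb E\log G_\pi(X)\le\Delta-H(X\mid\pi).
$$

Now apply (A.1).

**Part (b).** Fix $x$ with $\bar L=\mathcal L_{AO}(\bar c;x)<\infty$. Let $\Omega$ be the set of orders with $-\log\bar q_\pi(x)\le\bar L+1$. Markov's inequality gives $\Pr(\Omega)\ge1/(1+\bar L)$, and hence

$$
q(x)\ge\frac{e^{-\bar L-1}}{1+\bar L}\,Z,\qquad Z=\mathbb E_\pi\Big[\prod_iw_{S_i^\pi,i}(x)\,\Big|\,\Omega\Big].
$$

Define $\tilde Z$ in the same way from $\tilde w=(w-\gamma)/(1-\gamma)$. These weights are nonnegative, have mean one, and satisfy (3.1) with $4v$ in place of $v$. Therefore $\mathbb E\tilde Z=1$ and $\mathbb E\tilde Z^2\le M(4v)(1+\bar L)^2$.

Regard the heads as the independent variables of Lemma 3. Each product contains one factor per head, so $Z=\mathcal T\tilde Z$. It follows that

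$$
\mathbb E[-\log q(x)]\le\bar L+1+\log(1+\bar L)+\frac{1-\gamma}{\gamma}\big(\Delta+2\log(1+\bar L)\big),
$$

which implies (b).

**Part (c).** Now $\bar q_\pi=p_0$ for every $\pi$, and $q$ almost surely vanishes outside the support of $p_0$. Averaging (B.2) over both orders gives $\mathbb E\sum_xq(x)^2/p_0(x)\le M(v)$. For the second claim, take $\Omega$ to contain all orders. Then $q(x)=p_0(x)Z$, and Lemma 3 gives $-\mathbb E\log Z\le\Delta/\gamma$. Average over $x\sim p_0$. $\square$

## Appendix C. Proof of Theorem 3

For a fixed sequence $x$, put $F(S)=\log p_0(x^S)$. The output $\log c_{S,i}(x)$ measures the difference $F(S\cup\{i\})-F(S)$ along an edge of the hypercube of subsets. Distinct edges are faulty independently. We replace any infinite measurement by $0$.

### C.1 Decoding in a small cube

On a $k$-dimensional subcube, choose $\hat F$ to minimize the sum of absolute discrepancies between its edge differences and the measurements. This is a linear program.

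A *bond* is an edge cut both of whose sides are connected. Call an edge $e_0$ *safe* if fewer than half the edges of every bond containing $e_0$ are faulty, where $e_0$ itself is always counted as faulty. Safety depends only on the locations of the other faults.

**Lemma 4.** *Along a safe edge, the difference of $\hat F$ is within $2^k\zeta$ of the difference of $F$.*

*Proof.* Let $g=\hat F-F$ and $e_0=\{u,u'\}$, and suppose $g(u)-g(u')>2^k\zeta$. The values of $g$ then have a gap of length greater than $\zeta$ between $g(u')$ and $g(u)$.

Let $U$ be the component of $u$ among the vertices above this gap. Let $U'$ be the component of $u'$ in the complement of $U$. The edge boundary of $U'$ is a bond containing $e_0$. Each of its edges joins a vertex of $U'$ below the gap to a vertex of $U$.

Raise $\hat F$ on $U'$ by a small $t>0$. The discrepancy falls by $t$ on every nonfaulty edge of the bond and rises by at most $t$ on every faulty one. Since $e_0$ is safe, the objective decreases, a contradiction. $\square$

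**Lemma 5.** *For fixed $\varepsilon<1/2$, a given edge is safe with probability tending to one as $k\to\infty$.*

*Proof.* We use two standard facts about the $k$-cube. A vertex set $A$ has edge boundary $|\partial A|\ge|A|(k-\log_2|A|)$ (Hart, 1976). Also, at most $(ek)^a$ connected sets of size $a$ contain a given vertex.

Put $\beta=(1/2-\varepsilon)^2/2$. Every bond has size $b\ge k$. For large $k$, Hoeffding's inequality shows that it violates safety with probability at most $e^{-\beta b}$. We show that these probabilities sum to $o(1)$.

Keep each edge independently with probability $1-e^{-\beta/2}$, and let $J$ be the number of resulting components. A set has no kept boundary edge exactly when it is a union of components. This gives the Fortuin–Kasteleyn identity

$$
\sum_Ae^{-\beta|\partial A|/2}=\mathbb E\,2^J.
$$

Call a connected set small if it has at most $2^{k/2}$ vertices, in which case $|\partial A|\ge k|A|/2$. At most $2^{k/2}$ components are not small. A given family of disjoint small sets consists of components with probability at most $\prod_A e^{-\beta|\partial A|/4}$, because each edge lies in at most two of their boundaries. Summing over families,

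$$
\mathbb E\,2^J\le2^{2^{k/2}}\exp\Big(2^k\sum_{a\ge1}\big(ek\,e^{-\beta k/8}\big)^a\Big)\le\exp\big(2^{(1-2\rho)k}\big)
$$

for some $\rho=\rho(\beta)>0$ and all large $k$.

Bonds with $b\ge2^{(1-\rho)k}$ therefore contribute at most $\exp(2^{(1-2\rho)k}-\frac\beta22^{(1-\rho)k})=o(1)$.

For any other bond, the smaller side has $a\le b<2^{(1-\rho)k}$ vertices, so $b\ge\rho ka$. This side is connected and contains an endpoint of $e_0$. These bonds contribute at most $2\sum_{a\ge1}(ek\,e^{-\beta\rho k})^a=o(1)$. $\square$

### C.2 The sampler

Fix $k=k(\varepsilon)$ so that an edge is safe with probability at least $0.9$. Let $R$ be the least odd integer with $R\ge4\log(Nd/\delta)$.

Generate from left to right. At position $i$, for each candidate token, complete the current prefix and that token to a sequence $x$ using a fixed filler token. The desired log-probability is the difference of $F$ along the edge $e_0=([i-1],[i])$.

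Choose $R$ disjoint sets of $k-1$ positions other than $i$, which the hypothesis on $d$ permits. Together with direction $i$, they span $R$ subcubes through $e_0$ that share no other edge. Decode each subcube and take the median of the $R$ estimates. Apply a softmax over the candidates and sample. In total this uses at most $2^kRNd$ NFEs.

The $R$ safety events are independent, so a majority of them fail with probability at most $e^{-R/4}\le\delta/(Nd)$. Call a prefix *bad* if this happens for some candidate. Badness depends only on the faulty set. By a union bound, the $p_0$-probability of meeting a bad prefix has expectation at most $\delta$.

At every other prefix, Lemma 4 puts all estimated log-probabilities within $2^k\zeta$ of the truth. By Hoeffding's lemma, the KL divergence from the true conditional to the softmax is then at most $(2^k\zeta)^2/2$.

Let $p'$ follow the sampler at good prefixes and $p_0$ at bad ones. The chain rule and Pinsker's inequality give $\mathrm{TV}(p',p_0)\le2^{k-1}\zeta\sqrt d$. Coupling $p'$ and $\hat q$ until the first bad prefix gives, for every adversary,

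$$
\mathrm{TV}(\hat q,p_0)\le p_0(\text{some prefix is bad})+2^k\zeta\sqrt d.
$$

Taking expectations proves the upper bound.

### C.3 The lower bounds

Let $\varepsilon\ge1/2$, and take two nearly singular distributions with full support. Answer each triple according to one of them, chosen by an independent fair coin. An adversary can produce this random network under either target, since it may also leave faulty outputs correct. By the triangle inequality, any sampler has error at least $1/2-o(1)$ on one of the two.

Finally, suppose only left-to-right conditionals are available. Let $p_0$ be uniform, and replace each faulty output by a fixed nonuniform distribution with full support. The resulting table is the exact model of a full-support distribution $p'$. The expected Hellinger affinity between $p_0$ and $p'$ is $(1-\varepsilon\kappa)^d$ for a constant $\kappa>0$, so $\mathbb E\,\mathrm{TV}(p_0,p')\to1$. The same table arises under the target $p'$ when the adversary changes nothing. The triangle inequality again forces worst-case error at least $1/2-o(1)$. $\square$
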